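Claude

*Autonomous unpublished manuscript*

УДК 519.61

# SPURIOUS LIMITS OF THE GAUSS-NEWTON-POTRA METHOD FOR NONDIFFERENTIABLE LEAST SQUARES PROBLEMS WITH NONZERO RESIDUAL

Shakhno, Yarmola and Shunkin proved local convergence of the Gauss-Newton-Potra method for nondifferentiable problems with zero residual. We study what remains of their theorem for a small nonzero residual. Under ω-conditions with affine moduli and a smallness assumption, we bound the limiting error with a sharp constant. With coordinatewise divided differences, the method can converge linearly to a nonstationary point. This happens for strongly convex problems with three unknowns and arbitrarily small residual, from all initial approximations in a cube outside an arbitrarily thin slab, while the Gauss-Newton-Secant method finds the minimizer from the whole cube. For locally Lipschitz problems, such limits are impossible with one unknown, but can attract an open set with two. For methods that combine coordinatewise divided differences at the iterates with fixed weights, we characterize when all limits are coordinatewise stationary, and we show that no weights guarantee Clarke stationarity.

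2010 *Mathematics Subject Classification:* 49J52, 49M15, 65H10, 65K05.

*Keywords:* least squares problem; Gauss-Newton-Potra method; divided differences; omega-conditions; nonstationary limit.

**1. Introduction.** Differential-difference methods are designed for least squares problems whose residual has a nondifferentiable part. Their local theory covers two cases. In the first, the residual at the solution may be nonzero, but the divided differences satisfy Lipschitz-type conditions, which force differentiability [1, 2], [14, Theorem 1]. In the second, nondifferentiability is admitted through the ω-conditions of [7], but the residual must vanish [14, Theorem 2]. The results on semismooth equations in [12] also concern zeros. This leaves the case in which both difficulties occur together.

Consider the problem

$$\min_{x\in\mathbb R^p}h(x),\qquad h(x)=\tfrac12\|H(x)\|^2,\qquad H=F+G\colon\mathbb R^p\to\mathbb R^m,\tag{1}$$

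where $F$ is continuously differentiable, $G$ is locally Lipschitz, and norms are Euclidean. A divided difference is a matrix $G(x,y)$ with $G(x,y)(x-y)=G(x)-G(y)$. The Gauss-Newton-Potra method of [14], which builds on [11, 13], is

$$\begin{aligned}x_{k+1}&=x_k-(A_k^TA_k)^{-1}A_k^TH(x_k),\\ A_k&=F'(x_k)+G(x_k,x_{k-1})+G(x_{k-2},x_k)-G(x_{k-2},x_{k-1}).\end{aligned}\tag{2}$$

The theorems of [14] do not fix the divided difference. The usual choice is the *coordinatewise* one, whose $j$-th column is

$$\frac{G(x^1,\dots,x^j,y^{j+1},\dots,y^p)-G(x^1,\dots,x^{j-1},y^j,\dots,y^p)}{x^j-y^j}.\tag{3}$$

We call the segment joining the two arguments in the numerator the *$j$-th edge*. If $x^j=y^j$, we take the $j$-th column of any matrix from the Clarke Jacobian $\partial G$ at that point.

We also consider the same iteration with

$$A_k=F'(x_k)+\sum_{i,j=0}^nc_{ij}G(x_{k-i},x_{k-j}),\qquad c_{ii}=0,\quad\sum_{i,j}c_{ij}=1,\tag{4}$$

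and define its *lag sums* by $C_d=\sum_{j-i=d}c_{ij}$. The Gauss-Newton-Secant method has the single weight $c_{01}=1$. Method (2) has $C_1=C_{-2}=1$ and $C_{-1}=-1$.

Nonstationary limits or accumulation points are known for the Nelder-Mead method [10], for the Newton and Gauss-Newton methods with line searches [8, 9], and for limited-memory BFGS on nonsmooth functions [3]. Stationarity of quasi-Newton limits is studied in [5]. In the Gauss-Newton example of [9] the step lengths tend to zero. In our examples full steps are taken, $A_k$ is bounded and $A_k^TA_k\succeq I$. It is known that the asymmetry of (3) can lower the convergence order on smooth equations [6]. Here it changes the limit.

In this article we extend [14, Theorem 2], for affine moduli, to a bound on the limiting error at nonzero residual (Theorem 1), and we derive an equation for the limits of methods (4) (Theorem 2). The main result is Theorem 3: with the differences (3), a negative lag sum produces problems on which most initial approximations lead to a nonstationary point. It shows that Theorem 1 is sharp and that the zero residual in [14, Theorem 2] cannot be replaced by a small one. Theorem 4 gives nonstationary limits for arbitrary weights with four unknowns, and Theorem 5 gives them for method (2) with two unknowns.

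**2. Convergence Analysis.** Let $D\subseteq\mathbb R^p$ be open and convex, and let $\Omega(x^*,r)$ be the open ball with centre $x^*$ and radius $r$. We use the ω-conditions in the form

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad\|G(x,y)-G(x',y')\|\le\omega+M(\|x-x'\|+\|y-y'\|).\tag{5}$$

The constant $\omega$ measures the nondifferentiability of $G$.

**Theorem 1.** *Let $x^*\in D$ be a local minimizer of $h$ with $\|H(x^*)\|\le\eta$, and let (5) hold on $D$. Let $A_*=F'(x^*)+G(\tilde x,x^*)$, where $\tilde x\in D$ and $\|\tilde x-x^*\|=\delta$, satisfy $\|(A_*^TA_*)^{-1}\|\le B$. Suppose that $\Omega=\Omega(x^*,r_*)\subseteq D$ and that the numbers*

$$\sigma=B^{-1/2}-2\omega-(L+4M)r_*-M\delta,\qquad\kappa=\frac{2\omega+(L/2+3M)r_*}{\sigma}+\frac{\eta(L+4M)}{\sigma^2}$$

*satisfy $\sigma>0$ and $\kappa r_*+2\eta\omega/\sigma^2<r_*$. Then for all $x_0,x_{-1},x_{-2}\in\Omega$ the sequence (2) is well defined, stays in $\Omega$, and*

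$$\limsup_{k\to\infty}\|x_k-x^*\|\le\frac{2\eta\omega}{\sigma^2(1-\kappa)}.\tag{6}$$

*Proof.* Put $R=H(x^*)$. For a unit vector $e$ and $t\downarrow0$, minimality gives

$$0\le h(x^*+te)-h(x^*)=tR^T\big(F'(x^*)+G(x^*+te,x^*)\big)e+o(t).$$

We replace $G(x^*+te,x^*)$ by $G(x,y)$ using (5). Since $e$ is arbitrary,

$$\|(F'(x^*)+G(x,y))^TR\|\le\eta\big(\omega+M\|x-x^*\|+M\|y-x^*\|\big),\qquad x,y\in D.\tag{7}$$

Let $x_k,x_{k-1},x_{k-2}\in\Omega$ and $\rho=\max\{\|x_k-x^*\|,\|x_{k-1}-x^*\|\}$. Then $\|G(x_{k-2},x_k)-G(x_{k-2},x_{k-1})\|\le\omega+2M\rho$. Together with (5) and (7), this yields

$$\|A_k-A_*\|\le B^{-1/2}-\sigma,\qquad\|A_k^TR\|\le\eta\big(2\omega+(L+4M)\rho\big),$$

$$\|A_k(x_k-x^*)-H(x_k)+R\|\le\big(2\omega+(L/2+3M)r_*\big)\rho.$$

By the first inequality, the singular values of $A_k$ are at least $\sigma$. The identity

$$x_{k+1}-x^*=(A_k^TA_k)^{-1}A_k^T\big(A_k(x_k-x^*)-H(x_k)+R\big)-(A_k^TA_k)^{-1}A_k^TR$$

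now gives $\|x_{k+1}-x^*\|\le\kappa\rho+2\eta\omega/\sigma^2<r_*$. Induction and passage to the upper limit prove the theorem. □

We next ask whether the limit of a convergent sequence must be stationary. By the chain rule [4, Theorem 2.6.6], the Clarke subdifferential of $h$ is

$$\partial h(x)=\{(F'(x)+V)^TH(x):V\in\partial G(x)\}.\tag{8}$$

A point $x$ is *stationary* if $0\in\partial h(x)$. It is *coordinatewise stationary* if, for each $j$, some vector in $\partial h(x)$ has zero $j$-th component. Local minimizers are stationary, and stationary points are coordinatewise stationary.

The map $\partial G$ is upper semicontinuous with compact convex values, and $G(x)-G(y)\in\operatorname{conv}\partial G([x,y])\,(x-y)$ [4, Propositions 2.6.2 and 2.6.5]. This gives the following property.

**(P)** *The column (3) is a convex combination of $j$-th columns of matrices from $\partial G$ at points of the $j$-th edge.*

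We call a divided difference *consistent at $\bar x$* if $\operatorname{dist}(G(x,y),\partial G(\bar x))\to0$ as $x,y\to\bar x$. Choosing $G(x,y)=G(y,x)$ in $\operatorname{conv}\partial G([x,y])$ gives a symmetric divided difference that is consistent everywhere.

**Theorem 2.** *Let a sequence generated by a method (4) converge to $\bar x$, and let $G(x,y)$ be bounded for $x,y$ near $\bar x$. Let $K$ be the convex hull of the partial limits of $G(x,y)$ as $x,y\to\bar x$. Then there are $V_d\in K$, $0<|d|\le n$, such that*

$$\Big(F'(\bar x)+\sum_dC_dV_d\Big)^TH(\bar x)=0.\tag{9}$$

*If the divided difference is symmetric, one can take $V_{-d}=V_d$.*

*Proof.* The matrices $A_k$ are bounded, so $A_k^TH(x_k)=A_k^TA_k(x_k-x_{k+1})\to0$. Hence $A_k^TH(\bar x)\to0$.

Put $V_d^N=N^{-1}\sum_{k=1}^NG(x_k,x_{k-d})$. Along a subsequence of $N$, all these means converge to matrices $V_d\in K$. Shifting the summation index gives

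$$\frac1N\sum_{k=1}^NG(x_{k-i},x_{k-j})=V_{j-i}^N+O(1/N).$$

Averaging $A_k^TH(\bar x)$ over $k$ therefore gives (9). In the symmetric case, the same shift gives $V_{-d}^N=V_d^N+O(1/N)$. □

**Corollary 1.** (a) *If the divided difference is symmetric and is consistent at a limit $\bar x$ of method (2), then $\bar x$ is stationary. In particular, for $p=1$ every limit of method (2), (3) is stationary.*

(b) *If all $C_d\ge0$, then every limit of method (4), (3) is coordinatewise stationary.*

*Proof.* (a) The sum in (9) is $V_1+V_{-2}-V_{-1}=V_2\in\partial G(\bar x)$, and (8) applies. For $p=1$ the difference (3) is symmetric, and it is consistent by (P).

(b) The sum in (9) belongs to $K$. By (P) and upper semicontinuity, its $j$-th column is the $j$-th column of a matrix from $\partial G(\bar x)$. Again (8) applies. □

**3. Examples of spurious limits.** From now on the divided differences are given by (3). All our problems have $m=p+1$ and the form

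$$F(x)=\big(x,\ \eta+f(x)/\eta\big),\qquad G(x)=\big(0,\ g(x)/\eta\big),\qquad\psi=f+g,\tag{10}$$

with scalar functions $f,g$ and $\eta>0$. Put $a_k=\nabla f(x_k)+\sum c_{ij}g(x_{k-i},x_{k-j})^T$. Then $A_k^TA_k=I+a_ka_k^T/\eta^2$, so every step is defined. The point $x_{k+1}$ minimizes

$$\|x\|^2+\eta^{-2}\big(\eta^2+\psi(x_k)+a_k^T(x-x_k)\big)^2,$$

and therefore

$$x_{k+1}=-t_ka_k,\qquad t_k=\frac{\eta^2+\psi(x_k)-a_k^Tx_k}{\eta^2+\|a_k\|^2}.\tag{11}$$

The first example shows the mechanism for method (2). Three slopes, each equal to $\pm1$, combine to the slope $-3$ at every step.

**Example 1.** Let $x=(v,u,w)$, $\eta=1$, and

$$f=-\tfrac18(v+w)^2+3u+\tfrac1{20}u^2,\qquad g=|u-q|,\qquad q=10^{-4}(v-w)(v-3w).$$

Write $s_j=v_j+w_j$ and fix a sufficiently small number $s_{-3}>0$. Take the initial approximations from the open set defined by

$$0.245\,s_{j-1}<v_j,w_j<0.255\,s_{j-1},\qquad|u_j|<10^{-6}s_j^2\tag{12}$$

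for $j=-2,-1,0$. Suppose that (12) holds up to $j=k$. Then $0.49<s_j/s_{j-1}<0.51$, and $v_j,w_j\in(0.49s_k,\,2.2s_k)$ for $k-2\le j\le k$. By (P), the $v$- and $w$-components of $a_k$ differ from $-s_k/4$ by at most $3\cdot6\cdot2.2\cdot10^{-4}s_k<0.004s_k$.

The three $u$-edges lie over the points $(v_k,w_{k-1})$, $(v_{k-2},w_k)$ and $(v_{k-2},w_{k-1})$. At these points $v/w$ lies in $(0.4,0.6)$, $(3.6,4.4)$ and $(1.8,2.2)$, respectively. Thus $q$ has the signs $+,+,-$, and $|q|>2\cdot10^{-5}s_k^2>|u|$ on the edges. The slopes of $g$ along the edges are therefore $-1,-1,1$, and the $u$-component of $a_k$ is $3+u_k/10-3=u_k/10$.

It follows that $t_k=1+O(s_k^2)$, and (11) gives (12) for $j=k+1$. Hence $x_k\to0$. However, $\partial h(0)=\{0\}\times[2,4]\times\{0\}$. Moreover, $h(0)=0.5$, while $h(0,-0.4,0)<0.11$.

We now make this behaviour occur for most initial approximations. Fix a method (4), and let $\lambda>0$ be small. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$. They depend only on $n$ and the weights, and not on $k$ or the initial approximations. Put

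$$\eta=\lambda^{1/4},\qquad\varepsilon=\lambda^{10n+10},\qquad D=(-2,2)^p,\qquad b=1-2C_d,$$

and define

$$\begin{gathered}f=\frac\lambda4(v+w)^2+\varepsilon\Big(\frac12\|x\|^2+bu-z\Big),\qquad g=\theta\varepsilon|\varphi|,\qquad\varphi=u+z-\theta q(v,w),\\ q(v,w)=Q\big((-\lambda)^{n+1}v,\ (-\lambda)^{n+1+d}w\big),\qquad Q(X,Y)=(X-2Y)(2X-Y).\end{gathered}\tag{13}$$

The coefficients of $q$ are $O(\lambda^2)$. We use two versions of this problem.

**Example 2.** Here $p=3$, $x=(v,u,w)$, the variable $z$ is omitted, and $\theta=\pm1$. The index $d$ is such that $C_d<0$, so $b>1$. For method (2) we have $d=-1$ and $b=3$.

**Example 3.** Here $p=4$, $x=(z,v,u,w)$, $\theta=1$ and $d=0$, so $b=1$. The weights are arbitrary.

**Lemma 1.** *Let $\lambda$ be sufficiently small. In Examples 2 and 3, for all $x_0,\dots,x_{-n}\in D$ with $|v_0+w_0|\ge\lambda$, the iterates satisfy $\|x_{k+1}\|\le2\lambda\|x_k\|$ for $k\ge1$. In particular, $x_k\to0$.*

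*Proof.* If $x_k,\dots,x_{k-n}\in D$, then $\psi(x_k)$ and $a_k$ are $O(\lambda)$. By (11), $t_k=1+O(\lambda^{1/2})$ and $x_{k+1}=O(\lambda)$. Thus all iterates lie in $D$.

*Step 1: the variables $v,w$.* Let $s_k=v_k+w_k$, and let $\mu_k$ be the largest of $|v_j|,|w_j|$ for $k-n\le j\le k$. By (P), the $v$- and $w$-components of $a_k$ equal $\frac\lambda2s_k+O(\varepsilon\mu_k)$.

Suppose that $|v_j|,|w_j|\le|s_j|$ and $|s_j|\ge\lambda^2|s_{j-1}|$ for $1\le j\le k$. This is vacuous for $k=0$. Then $\mu_k\le2\lambda^{-2n-1}|s_k|$. Indeed, this is clear for the indices $j\ge1$, and an index $j\le0$ occurs only if $k\le n$, when $|s_k|\ge\lambda^{2n+1}$. Consequently $\varepsilon\mu_k\le2\lambda^2|s_k|$, and

$$v_{k+1}=-\tfrac\lambda2s_k\big(1+O(\lambda^{1/2})\big),\qquad w_{k+1}=-\tfrac\lambda2s_k\big(1+O(\lambda^{1/2})\big).\tag{14}$$

This implies the supposition for $j=k+1$. Hence (14) holds for all $k\ge0$, and $|v_k|\ge\lambda^{2k+1}$ for $k\ge1$.

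*Step 2: the sign of $q$.* Let $i,j\ge1$ and $|i-j|\le n$. By (14), the ratio $X/Y$ of the arguments of $Q$ in $q(v_i,w_j)$ is $(-\lambda)^{i-j-d}(1+o(1))$. If $i-j=d$, then $Q=-X^2(1+o(1))$. Otherwise $Q=2\max\{X^2,Y^2\}(1+o(1))$. Therefore

$$q(v_i,w_j)<0\iff i-j=d,\qquad|q(v_i,w_j)|\ge\tfrac12\lambda^{2n+4i+4}.\tag{15}$$

*Step 3: the variables $u,z$.* By (11) and (P),

$$u_{k+1}=-t_k\varepsilon(u_k+b+\beta_k),\qquad z_{k+1}=-t_k\varepsilon(z_k-1+\beta_k'),\tag{16}$$

where $\varepsilon\beta_k$ and $\varepsilon\beta_k'$ are the contributions of $g$, and $|\beta_k|,|\beta_k'|\le\sum|c_{ij}|$. In Example 2 the second equation is omitted and $z_k=0$. We claim that

$$|u_k|+|z_k|\le\lambda^{6n+4k+5},\qquad k\ge1.\tag{17}$$

For $k\le n+1$ this holds because the left side is $O(\varepsilon)$.

Let $k\ge n+1$, assume (17) up to $k$, and take $k-n\le i,j\le k$. On the $u$-edge of the pair $(x_i,x_j)$ we have $(v,w)=(v_i,w_j)$. On its $z$-edge we have $(v,w)=(v_j,w_j)$. On both edges, (15) and (17) give

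$$|u+z|\le2\lambda^{2n+4k+5}<\tfrac12\lambda^{2n+4k+4}\le|q|.$$

So $g$ is smooth near these edges, with $\partial g/\partial u=\partial g/\partial z=-\varepsilon\operatorname{sgn}q$ for either value of $\theta$.

By (15), the $u$-component of $g(x_i,x_j)$ is $\varepsilon$ if $i-j=d$, and $-\varepsilon$ otherwise. Hence

$$\beta_k=C_d-(1-C_d)=-b.$$

In Example 3 we also have $q(v_j,w_j)<0$ for all these $j$, so $\beta_k'=1$. Now (16) reads $u_{k+1}=-t_k\varepsilon u_k$, $z_{k+1}=-t_k\varepsilon z_k$. Since $t_k\varepsilon\le\lambda^4$, (17) holds for $k+1$.

Finally, (14) and (17) give $\|x_k\|=2^{-1/2}|s_k|(1+o(1))$ and $|s_{k+1}|=\lambda|s_k|(1+o(1))$ for $k\ge1$. □

The excluded slab $|v_0+w_0|<\lambda$ occupies at most the fraction $\lambda/2$ of the cube $D$.

**Theorem 3.** *Let a method (4) have a negative lag sum, as method (2) does. For all sufficiently small $\lambda$, Example 2 has the following properties.*

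(i) *The function $h$ has exactly one stationary point $x^*$, its global minimizer. The function $G$ is a polynomial near $x^*$, and $\|H(x^*)\|\le\eta$, $\|x^*\|=(b-\theta+o(1))\varepsilon$. If $\theta=1$, then $h$ is strongly convex on $\mathbb R^3$.*

(ii) *The assumptions of Theorem 1 hold on $D$ with $B=r_*=1$, $M=0$, $L=O(\lambda^{3/4})$ and $\omega=(2+o(1))\varepsilon/\eta$.*

(iii) *For all initial approximations in $D$ with $|v_0+w_0|\ge\lambda$, the method converges Q-linearly to the origin, which is not even coordinatewise stationary.*

(iv) *The Gauss-Newton-Secant method converges to $x^*$ for all $x_0,x_{-1}\in D$.*

*Proof.* (i) The polynomials $\psi_{\pm1}=f\pm\varepsilon\varphi$ are convex and bounded below by $-O(\varepsilon)$. Hence $\eta+\psi_{\pm1}/\eta$ are positive and convex, and

$$h_{\pm1}=\tfrac12\|x\|^2+\tfrac12(\eta+\psi_{\pm1}/\eta)^2$$

are strongly convex. For $\theta=1$ we have $h=\max\{h_1,h_{-1}\}$, so $h$ is strongly convex too.

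For either $\theta$, the set $\partial h(x)$ consists of the vectors

$$x+\tau(\nabla f+\gamma\varepsilon\nabla\varphi),\qquad\tau=1+\psi(x)/\eta^2>0,\tag{18}$$

where $\gamma=\theta\operatorname{sgn}\varphi(x)$ if $\varphi(x)\ne0$, and $\gamma\in[-1,1]$ otherwise. Suppose that such a vector is zero. Its scalar product with $(v,0,w)$ gives

$$v^2+w^2+\tau\Big(\frac\lambda2(v+w)^2+\varepsilon(v^2+w^2-2\gamma\theta q)\Big)=0.$$

Since $2|q|\le v^2+w^2$, we obtain $v=w=0$. The remaining equation is $(1+\tau\varepsilon)u=-\tau\varepsilon(b+\gamma)$. As $b>1$, it implies $-b-1<u<0$. Thus $\varphi<0$, $\gamma=-\theta$, $\tau=1+o(1)$, and $u=-(b-\theta+o(1))\varepsilon$.

Near such a point $h=h_{-\theta}$, and $h_{-\theta}$ has only one critical point. So $h$ has at most one stationary point. Being coercive, $h$ has a global minimizer $x^*$, and $\|H(x^*)\|\le\|H(0)\|=\eta$.

(ii) The function $F$ is quadratic, with second derivative $O(\lambda/\eta)$. By (P), the $u$-component of $g(x,y)$ lies in $[-\varepsilon,\varepsilon]$, and its other components are $O(\varepsilon\lambda^2)$ on $D$. This gives (5) with the stated constants. Also $A_*^TA_*\succeq I$ and $\Omega(x^*,1)\subset D$. The remaining assumptions hold because $\sigma\to1$, $\kappa\to0$ and $\eta\omega\to0$.

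(iii) Convergence follows from Lemma 1. By (18), every vector in $\partial h(0)$ has $u$-component at least $(b-1)\varepsilon>0$.

(iv) As in Lemma 1, the secant iterates stay in $D$ and $t_k=1+O(\lambda^{1/2})$. The numbers $|v_{k+1}|,|w_{k+1}|$ are at most $O(\lambda)$ times the largest of $|v_k|,|w_k|,|v_{k-1}|,|w_{k-1}|$. Hence $v_k,w_k\to0$.

The first equation of (16) now holds with $|\beta_k|\le1$. Thus $u_k=O(\varepsilon)$ for $k\ge1$, and $u_k\le-(b-1)\varepsilon/2$ for $k\ge2$. For large $k$ we therefore have $\varphi<0$ on all edges, and $\beta_k=-\theta$. By (11), $u_{k+1}-T(u_k)\to0$ as $k\to\infty$, where

$$T(u)=-\ell'(u)\,\frac{\eta^2+\ell(u)-u\ell'(u)}{\eta^2+\ell'(u)^2},\qquad\ell(u)=\varepsilon\Big(\frac{u^2}2+(b-\theta)u\Big).$$

Both $T$ and $T'$ are $O(\varepsilon)$ on $[-2,2]$. So $T$ is a contraction there, and $u_k$ converges to its fixed point. The function $G$ is smooth near the limit of $x_k$. By Theorem 2 this limit is stationary, and hence equals $x^*$. □

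For $\omega_0(r)=Lr$ and $\omega_1\equiv\omega$, the left side of the smallness condition (18) of [14] tends to zero in Example 2. Thus every assumption of [14, Theorem 2] holds except $H(x^*)=0$, and the residual is arbitrarily small. Since $F$ is quadratic, its difference (3) is affine in $(x,y)$. Hence the Potra type method [14, (20)], which also differences $F$, generates the same sequence as (2) and fails in the same way.

**Corollary 2.** *The factor 2 in (6) cannot be replaced by a smaller number, even for convergent sequences and problems with a unique stationary point.*

*Proof.* Apply Theorem 3 to method (2) with $\theta=-1$. Then $\lim\|x_k-x^*\|=\|x^*\|=(4+o(1))\varepsilon$. By (ii), the right side of (6) is also $(4+o(1))\varepsilon$. □

**Corollary 3.** *All limits of a method (4), (3), on all problems (1), are coordinatewise stationary if and only if all its lag sums are nonnegative. Among the methods with $n=2$ that give $A_k=H'(x_k)$ for every quadratic $G$, exactly one has this property. It is method (2) with $G(x,y)$ replaced by $\frac12(G(x,y)+G(y,x))$.*

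*Proof.* The first assertion combines Corollary 1(b) and Theorem 3.

The difference (3) of the product $x^1x^2$ is $(y^2,x^1)$. So exactness on quadratics requires that row 0 and column 0 of $(c_{ij})$ sum to 1, and that the other rows and columns sum to 0. These conditions are also sufficient, because (3) is affine in $(x,y)$ for quadratic $G$. For $n=2$ their solutions are

$$c_{01}=c_{20}=-c_{21}=c,\qquad c_{10}=c_{02}=-c_{12}=1-c.$$

Then $C_1=-C_{-1}=2c-1$, $C_{-2}=c$ and $C_2=1-c$. All of these are nonnegative exactly when $c=1/2$. □

The next theorem shows that the word "coordinatewise" cannot be removed from Corollary 3.

**Theorem 4.** *Let (4) be any method, and let $\lambda$ be sufficiently small. In Example 3 the function $h$ is strongly convex on $\mathbb R^4$. For all initial approximations in $D$ with $|v_0+w_0|\ge\lambda$, the method converges Q-linearly to a nonstationary point.*

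*Proof.* Strong convexity and formula (18) follow as in Theorem 3(i). By Lemma 1, $x_k\to0$. The set

$$\partial h(0)=\{\varepsilon(\gamma-1,\,0,\,\gamma+1,\,0):|\gamma|\le1\}$$

does not contain zero. □

Both assumptions of Corollary 1(a) are therefore needed. In Example 2 the difference (3) is consistent at the origin, but it is not symmetric. The symmetrized method of Corollary 3 uses a symmetric difference, and it fails in Example 3.

It remains to consider method (2) with two unknowns. As in [9], we prescribe an orbit and interpolate a function along it. We also prescribe derivatives that make the orbit attracting.

**Theorem 5.** *There is a problem (1) with $p=2$, $m=3$, quadratic $F$ and locally Lipschitz $G$ for which method (2), (3) converges, from a nonempty open set of initial triples, to a point that is not coordinatewise stationary.*

*Proof.* Choose $\Phi\in C^\infty(\mathbb R)$ with $\Phi'>0$, with $\Phi(t)=t$ outside a compact set, and with

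$$\Phi[\tfrac18,1]=8,\quad\Phi[1,8]=18,\quad\Phi[8,64]=9,$$

$$\Phi'(\tfrac18)=8+\tfrac8{81},\quad\Phi'(1)=\tfrac{82}9,\quad\Phi'(8)=18,\quad\Phi'(64)=10.$$

Here brackets denote difference quotients. Such a function exists because all the prescribed numbers are positive. Note that $\Phi[1,64]=10$. Define

$$S(X,Y,Z)=\Phi[X/8,Y]+\Phi[64Z,X]-\Phi[8Z,Y].$$

The formula $\partial_t\Phi[s,t]=(\Phi'(t)-\Phi[s,t])/(t-s)$ shows that $S$ and its gradient vanish at $(1,1,1)$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $[7/8,9/8]$ and supported in $(3/4,3/2)$. In (10) take $x=(u,v)$ and

$$f=-\frac{v^2}4,\qquad g=u+\sum_{j\ge0}\chi(2^jv)\big(8^{-j}\Phi(8^ju)-u-8^{-j-1}u\big).$$

The terms of the sum have disjoint supports. The function $g$ is continuous, and for $v\ne0$ it is smooth, with gradient bounded on bounded sets. Hence it is locally Lipschitz. Near the origin, $\partial g/\partial v=O(v^2)$ and $\partial g/\partial u$ is bounded below by a positive constant. As $\partial h(0)=\partial g(0)$, the origin is not coordinatewise stationary.

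Number the initial approximations by $j=k_0-2,k_0-1,k_0$, and take them from the open set

$$|8^ju_j-1|<8^{-j}/\eta,\qquad|2^jv_j-1|<1/16.$$

In the rest of the proof, the constants in $O(\cdot)$ are independent of $k\ge k_0\ge5$ and $\eta\ge1$. Suppose that

$$|8^ju_j-1|<8^{-j}/\eta,\qquad|2^jv_j-1|<1/8\tag{19}$$

for $k_0-2\le j\le k$. The three $u$-edges in (2) lie on the lines $v=v_{k-1}$, $v=v_k$ and $v=v_{k-1}$. Therefore the $u$-component of $a_k$ is

$$S(8^ku_k,\,8^{k-1}u_{k-1},\,8^{k-2}u_{k-2})-8^{-k-1}=-8^{-k-1}+O(64^{-k}/\eta^2).$$

Its $v$-component is $-v_k/2+O(4^{-k})$. Hence

$$\psi(x_k)-a_k^Tx_k-\|a_k\|^2=-\frac{v_k^2}4+\frac{v_k^2}2-\frac{v_k^2}4+O(8^{-k})=O(8^{-k}),$$

so $t_k=1+O(8^{-k}/\eta^2)$. By (11),

$$8^{k+1}u_{k+1}=1+O(8^{-k}/\eta^2),\qquad2^{k+1}v_{k+1}=2^kv_k+O(2^{-k}).$$

For large $\eta$, the first relation gives the first inequality of (19) for $j=k+1$. For large $k_0$, the errors in the second relation sum to less than $1/16$, which gives the second inequality. Thus (19) holds for all $j\ge k_0-2$, and $x_k\to0$. □

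Table 1 summarizes what is guaranteed about a limit over all problems (1).

| Method | Divided difference | Coordinatewise stationary | Stationary |
|---|---|---|---|
| Gauss-Newton-Secant | (3) | yes | no |
| Gauss-Newton-Potra | (3) | no | no |
| Gauss-Newton-Potra | (3), symmetrized | yes | no |
| Gauss-Newton-Potra | symmetric and consistent | yes | yes |

Table 1: Guaranteed properties of limits.

**4. Conclusions.** Under conditions (5), the convergence theorem for nondifferentiable problems extends to a small nonzero residual as the estimate (6), whose constant is sharp. With coordinatewise divided differences, the method can converge quickly to a wrong point of a strongly convex problem that the Gauss-Newton-Secant method solves. Stopping tests based on $\|x_{k+1}-x_k\|$ or $\|A_k^TH(x_k)\|$, as used in [1, 14], do not detect this, since both quantities tend to zero. Other fixed weights in (4) can secure only coordinatewise stationarity, whereas a symmetric and consistent divided difference makes every limit of method (2) stationary. Our examples assume exact arithmetic and use tuned coefficients, and we do not claim that spurious limits persist under generic perturbations of the problem.
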